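\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\W}{{W^{-\alpha,p}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Empirical measures in $W^{-\alpha,p}$]{A short proof of the rate of convergence of empirical measures in $W^{-\alpha,p}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_N$ be the empirical measure of $N$ independent samples with law $\mu$ on $\R^d$. Iyer and Venkatraman stated moment and Gaussian tail bounds of order $N^{-1/2}$ for $\mu_N-\mu$, and for its Gaussian regularizations, in $W^{-\alpha,p}$ with $1<p<\infty$. We give a one page argument based on symmetrization and Minkowski's integral inequality. For $p\ge 2$ it proves their theorem, with constants independent of the dimension. For $1<p<2$ we show that their statement is false. In that range the same argument gives the optimal rate, which is $N^{-(1-1/p)}$.
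\end{abstract}

\maketitle

\section{Introduction.}

\subsection{Main Results}

Consider independent random points $X_1,\dots,X_N$ in $\R^d$ with an arbitrary common law $\mu$, and their empirical measure
\[
  \mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}\,.
\]
Iyer and Venkatraman~\cite{IV} recently estimated $\mu_N-\mu$ in the negative Sobolev space $\W$, normed using the heat kernel $\varPhi_t$ (see Section~\ref{s:main}). We give a short, self-contained proof of their main theorem, and correct its statement for $p<2$.

Throughout, $\alpha>0$, $p\in(1,\infty)$, $q=p/(p-1)$, and
\[
  \beta=\min\Big\{\frac12,\frac1q\Big\}
  =\begin{cases} 1/2 & p\ge2\,,\\ 1-1/p & 1<p<2\,.\end{cases}
\]
The first result concerns the range in which Dirac masses have finite norm.

\begin{theorem}\label{t:points}
If $\alpha>d/q$, then for all $N\in\N$ and $\lambda>0$,
\begin{gather*}
  \big(\E\|\mu_N-\mu\|_\W^p\big)^{1/p}
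    \le\frac{4\sqrt p}{N^\beta}\,\|\delta_0\|_\W\,,\\
  \P\big(\|\mu_N-\mu\|_\W>\lambda\big)
    \le2\exp\bigg(\frac{-N^{2\beta}\lambda^2}{32e\,p\,\|\delta_0\|_\W^2}\bigg)\,.
\end{gather*}
\end{theorem}

For general $\alpha$ we smooth the measures first, and write $\mu^\e=\mu*\varPhi_\e$ and $\mu_N^\e=\mu_N*\varPhi_\e$.

\begin{theorem}\label{t:regularized}
If $\mu\in\W$ and $\e>0$, then for all $N\in\N$ and $\lambda>0$,
\begin{gather*}
  \big(\E\|\mu_N^\e-\mu\|_\W^p\big)^{1/p}
    \le\frac{4\sqrt p}{N^\beta}\,\|\varPhi_\e\|_\W+\|\mu^\e-\mu\|_\W\,,\\
  \P\big(\|\mu_N^\e-\mu\|_\W>\lambda\big)
    \le2\exp\bigg(\frac{-N^{2\beta}\big(\lambda-\|\mu^\e-\mu\|_\W\big)_+^2}{32e\,p\,\|\varPhi_\e\|_\W^2}\bigg)\,.
\end{gather*}
\end{theorem}

Both are consequences of Theorem~\ref{t:main}, the counterpart of the main theorem of~\cite{IV} (Theorem~2.1 there). That theorem asserts the same two bounds with $1/2$ in place of $\beta$ for every $p$, and with $Cd^{1/p}$ and $Cd^{2/p}$ in place of $4$ and $32e$. For $p\ge2$ we therefore recover it in full, and remove the dependence on $d$. The remaining differences are unavoidable.

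\begin{remark}
For $1<p<2$, both the moment bound and the tail bound of \cite[Theorems~1.1 and~2.1]{IV} are false. Proposition~\ref{p:lower} shows that $\beta$ is the best exponent valid uniformly in $\mu$. Proposition~\ref{p:fixed} identifies the individual measures for which the rate $N^{-1/2}$ does hold, and shows that some measures are excluded.
\end{remark}

\begin{remark}
The factor $\sqrt p$ in the moment bound is present in \cite[Theorem~2.1]{IV}, but is omitted from the versions in the introduction of that paper. By Proposition~\ref{p:lower}, it cannot be dropped.
\end{remark}

\subsection{Motivation and literature review}

In Wasserstein distances, empirical measures in high dimensions typically converge at the slow rate $N^{-1/d}$ (see~\cite{FG}). Negative Sobolev norms are a tool for proving such estimates~\cite{Divol}. They are also of interest in their own right, because for large $\alpha$ the exponent in the rate does not depend on $d$.

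The argument in~\cite{IV} estimates the subgaussian norm of $\varPhi_t(x-X_1)$ through the Hardy--Littlewood maximal function of $\mu$. It then applies Hoeffding's inequality, the Stein--Str\"omberg weak $L^1$ estimate and McDiarmid's inequality, treating integer and non-integer $\alpha$ separately. The first of these estimates is incorrect (Remark~\ref{r:gap}), so a different proof is needed even for $p\ge2$.

For non-integer $\alpha$ the norm is a weighted $L^p$ norm, and upper bounds like ours can also be derived from general results on $L^p$-valued sums. For $p\ge2$, Pinelis~\cite[Theorem~3.5]{Pinelis} gives Gaussian tails for martingales with bounded increments. Dedecker and Merlev\`ede~\cite[Theorem~2.2, Corollary~3.1]{DM} bound all moments of such martingales, and deduce tails from the moments. These proofs rest on an estimate for the second derivative of the norm, followed by an induction along the martingale. Goldenshluger and Lepski~\cite[Theorem~1, Corollary~2]{GL} cover all $p$ by combining moment inequalities with Bousquet's form of Talagrand's inequality. For $p<2$ their bounds already contain the rate $N^{-1/q}$ and an analog of the quantity in Proposition~\ref{p:fixed}, which they note may be infinite. A related threshold at exponent $2$ is known for the Donsker property of Besov balls~\cite{Nickl}.

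The proof below needs no maximal function, no derivative of the norm, and no concentration theorem. Nor does it quote an inequality of Khintchine, Kahane or Rosenthal type. A single computation covers all $p$, both forms of the norm, and all high moments, and the tail bound follows by summing a geometric series.

The ideas in this computation are classical. Gaussian symmetrization can be found in~\cite[Chapters~4 and~6]{LedTal}. The chain of inequalities~\eqref{e:chain} is the standard way to find the type of $L^p$; its version for Banach lattices goes back to Maurey (see~\cite[Sections~1.d and~1.f]{LinTza}). The link between type and the law of large numbers is developed in~\cite{HJP}, and the passage from moments to tails is as in~\cite[Section~2.5]{Vershynin}. Our contribution is the observation that these steps alone prove the theorem, together with the counterexamples.

\subsection*{Plan of this paper}

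Section~\ref{s:main} defines the norm and reduces Theorems~\ref{t:points} and~\ref{t:regularized} to Theorem~\ref{t:main}. Section~\ref{s:proof} contains the whole proof of that theorem. Section~\ref{s:lower} gives the lower bounds and counterexamples. The appendix checks that $\|\varPhi_\e\|_\W$ is finite in the cases considered.

\section{Main results and proofs.}\label{s:main}

Write $\varPhi_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$ for $t>0$, and $\varPhi_0=\delta_0$. For a measurable function $h$ on $\R^d\times(0,1)$ and $s\in\{p,2\}$, set
\begin{equation}\label{e:norm}
  \|h\|_*=\bigg(\int_{\R^d}\Big(\int_0^1\big|t^{\alpha/2}h(x,t)\big|^s\,\frac{dt}t\Big)^{p/s}dx\bigg)^{1/p}\,.
\end{equation}
This norm is increasing in $|h|$ and invariant under translations in $x$. The Sobolev norm used in~\cite{IV}, following~\cite[Appendix~D]{AKM}, is
\[
  \|u\|_\W=\big\|(x,t)\mapsto u*\varPhi_t(x)\big\|_*\,,
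\]
with $s=p$ if $\alpha\notin\N$ and $s=2$ if $\alpha\in\N$. Everything below holds for both values of $s$, whatever $\alpha$ is.

From now on we fix $\e\ge0$, and assume $\alpha>d/q$ if $\e=0$. We abbreviate
\[
  K=\|\varPhi_\e\|_\W\,,\qquad Z_N=\|\mu_N^\e-\mu^\e\|_\W\,.
\]
The assumption on $\alpha$ serves only to make $K$ finite (Appendix~\ref{s:gaussians}).

\begin{theorem}\label{t:main}
For every probability measure $\mu$ on $\R^d$, and all $N\in\N$ and $\lambda>0$,
\begin{gather}
  \label{e:moment}
  \big(\E Z_N^p\big)^{1/p}\le\frac{4\sqrt p}{N^\beta}\,K\,,\\
  \label{e:tail}
  \P(Z_N>\lambda)\le2\exp\bigg(\frac{-N^{2\beta}\lambda^2}{32e\,p\,K^2}\bigg)\,.
\end{gather}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{t:points} and~\ref{t:regularized}]
The first is the case $\e=0$ of Theorem~\ref{t:main}. For the second, combine Theorem~\ref{t:main} with $\|\mu_N^\e-\mu\|_\W\le Z_N+\|\mu^\e-\mu\|_\W$.
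\end{proof}

The idea behind Theorem~\ref{t:main} is to attach Gaussian coefficients to the samples, and then hold the samples fixed. The resulting sum is exactly Gaussian at each point $(x,t)$. Its terms are built from translates of one function, and each translate has norm $K$ wherever the sample lies. Hence no information about $\mu$ is needed.

The next two results show that Theorem~\ref{t:main} is sharp. They play no part in its proof.

\begin{proposition}\label{p:lower}
\leavevmode
\begin{enumerate}
\item For every $N$ there is a finitely supported $\mu$ such that $Z_N\ge\frac12N^{-1/q}K$ almost surely.
\item There is a measure $\mu$, supported on two points, such that
\[
  \liminf_{N\to\infty}\sqrt N\,\big(\E Z_N^p\big)^{1/p}\ge c\sqrt p\,K\,,
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{proposition}

If $p<2$, the measures in the first part satisfy $\sqrt N Z_N/K\ge\frac12N^{1/p-1/2}\to\infty$. This contradicts both bounds in~\cite[Theorem~2.1]{IV}, even if their constants may depend on $d$, $p$, $\alpha$ and $\e$. Allowing dependence on $\mu$ does not repair them either.

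\begin{proposition}\label{p:fixed}
Let $1<p<2$, and let $\sigma(x,t)$ be the standard deviation of $\varPhi_{t+\e}(x-X_1)$. Then
\[
  \sqrt{2/\pi}\,\|\sigma\|_*
  \le\liminf_{N\to\infty}\sqrt N\,\E Z_N
  \le\sup_N\sqrt N\,\big(\E Z_N^p\big)^{1/p}
  \le\|\sigma\|_*\,.
\]
Moreover, there is a probability measure $\mu$ for which $\|\sigma\|_*=\infty$.
\end{proposition}

\section{Convergence in $W^{-\alpha,p}$.}\label{s:proof}

\subsection{Proof of Theorem~\ref{t:main}}

Let $\varphi(x,t)=\varPhi_{t+\e}(x)$ and $f_i(x,t)=\varphi(x-X_i,t)$. Translation invariance and the identity $\varPhi_\e*\varPhi_t=\varPhi_{t+\e}$ give
\begin{equation}\label{e:setup}
  \|f_i\|_*=K\,,\qquad Z_N=\|S_N\|_*\,,\qquad\text{where}\quad S_N=\frac1N\sum_{i=1}^N(f_i-\E f_i)\,.
\end{equation}
Expectations of functions are taken pointwise in $(x,t)$; note that each $f_i(x,t)$ is a bounded random variable. We will use Minkowski's inequality three times, in the following form, which is verified in Section~\ref{s:minkowski}.

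\begin{lemma}\label{l:minkowski}
Let $\nu$ be a finite measure, and let $H_y(x,t)$ be jointly measurable in $(x,t,y)$. If $1\le a\le\min\{p,2\}$, then
\[
  \bigg\|\Big(\int|H_y|^a\,d\nu(y)\Big)^{1/a}\bigg\|_*
  \le\Big(\int\|H_y\|_*^a\,d\nu(y)\Big)^{1/a}\,.
\]
If $\max\{p,2\}\le a<\infty$, the reverse inequality holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $r=\min\{p,2\}$, so that $\beta=1-1/r$, and fix $m\ge\max\{p,2\}$.

\smallskip\noindent\emph{Step 1: Symmetrization.}
Take further samples $X_1',\dots,X_N'$ from $\mu$ and standard normal variables $g_1,\dots,g_N$, independent of each other and of the $X_i$. Put
\[
  h_i(x,t)=\varphi(x-X_i,t)-\varphi(x-X_i',t)\,,
  \qquad\text{so that}\quad\|h_i\|_*\le2K\,.
\]
Since $\E|g_i|=\sqrt{2/\pi}$, we have
\[
  S_N=\frac{\sqrt{\pi/2}}N\,\E\Big[\sum_i|g_i|h_i\Bigm|X_1,\dots,X_N\Big]\,.
\]
Lemma~\ref{l:minkowski} with $a=1$ and Jensen's inequality now give
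\begin{equation}\label{e:symm}
  \big(\E Z_N^m\big)^{1/m}
  \le\frac{\sqrt{\pi/2}}N\Big(\E\Big\|\sum_i|g_i|h_i\Big\|_*^m\Big)^{1/m}
  =\frac{\sqrt{\pi/2}}N\Big(\E\Big\|\sum_ig_ih_i\Big\|_*^m\Big)^{1/m}.
\end{equation}
To see the equality, condition on the $g_i$ and exchange $X_i$ with $X_i'$ whenever $g_i<0$. This reverses the sign of those $h_i$ and preserves the joint law of the samples.

\smallskip\noindent\emph{Step 2: Averaging over the Gaussians.}
Fix all the samples, and let $\E_g$ denote expectation in the $g_i$. At each $(x,t)$, the sum $\sum_ig_ih_i$ has the same law as $(\sum_ih_i^2)^{1/2}g_1$. Also $(\E|g_1|^m)^{1/m}\le\sqrt m$, because integration by parts gives $\E|g_1|^m=(m-1)\E|g_1|^{m-2}\le m(\E|g_1|^m)^{1-2/m}$. As $r\le2$, we obtain the pointwise bound
\[
  \Big(\E_g\Big|\sum_ig_ih_i\Big|^m\Big)^{1/m}
  \le\sqrt m\,\Big(\sum_ih_i^2\Big)^{1/2}
  \le\sqrt m\,\Big(\sum_i|h_i|^r\Big)^{1/r}\,.
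\]
Apply Lemma~\ref{l:minkowski} first with $a=m$ and the law of the $g_i$, and then with $a=r$ and counting measure on $\{1,\dots,N\}$. This yields
\begin{equation}\label{e:chain}
\begin{aligned}
  \Big(\E_g\Big\|\sum_ig_ih_i\Big\|_*^m\Big)^{1/m}
  &\le\sqrt m\,\bigg\|\Big(\sum_i|h_i|^r\Big)^{1/r}\bigg\|_*\\
  &\le\sqrt m\,\Big(\sum_i\|h_i\|_*^r\Big)^{1/r}
  \le2\sqrt m\,N^{1/r}K\,.
\end{aligned}
\end{equation}
The last bound does not depend on the samples, so~\eqref{e:symm} implies
\begin{equation}\label{e:allMoments}
  \big(\E Z_N^m\big)^{1/m}\le\sqrt{2\pi m}\,N^{-\beta}K
  \qquad\text{for all } m\ge\max\{p,2\}\,.
\end{equation}

\smallskip\noindent\emph{Step 3: Conclusion.}
Let $A=4\sqrt p\,N^{-\beta}K$. For an integer $k\ge1$, choosing $m=2kp$ in~\eqref{e:allMoments} gives $(\E Z_N^{2kp})^{1/(2kp)}\le A\sqrt k$. The case $k=1$ implies~\eqref{e:moment}. For general $k$ we get $\E Z_N^{2k}\le A^{2k}k^k\le(eA^2)^kk!$, and hence
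\[
  \E\exp\Big(\frac{Z_N^2}{2eA^2}\Big)\le\sum_{k=0}^\infty2^{-k}=2\,.
\]
Markov's inequality gives~\eqref{e:tail}.
\end{proof}

\subsection{Exchanging the order of norms (Lemma~\ref{l:minkowski})}\label{s:minkowski}

\begin{proof}[Proof of Lemma~\ref{l:minkowski}]
We list iterated norms from the outermost to the innermost. For $1\le b\le c<\infty$ and $\sigma$-finite measures in $w$ and $z$, Minkowski's integral inequality states that $\|F\|_{L^c_zL^b_w}\le\|F\|_{L^b_wL^c_z}$. (This is the triangle inequality in $L^{c/b}_z$, applied to the integral of $|F|^b$ in $w$.) The norm~\eqref{e:norm} is that of $L^p_xL^s_t$, where $t$ carries the measure $t^{\alpha s/2-1}\,dt$. If $a\le\min\{p,2\}\le s$, then
\[
  \|H\|_{L^p_xL^s_tL^a_y}\le\|H\|_{L^p_xL^a_yL^s_t}\le\|H\|_{L^a_yL^p_xL^s_t}\,.
\]
If $a\ge\max\{p,2\}\ge s$, both inequalities are reversed.
\end{proof}

\section{Lower bounds (Propositions~\ref{p:lower} and~\ref{p:fixed}).}\label{s:lower}

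We keep the notation in~\eqref{e:setup}, and let $v$ be a unit vector in $\R^d$. The examples come from the fact that, on widely separated atoms, the $\W$ norm behaves like the $\ell^p$ norm of the masses.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $\eta_L=\|\varphi\one_{\{|x|\ge L/2\}}\|_*$. Since $K<\infty$, dominated convergence shows that $\eta_L\to0$ as $L\to\infty$. The translates of $\varphi\one_{\{|x|<L/2\}}$ by $Lv,2Lv,\dots$ are supported on disjoint sets in $x$, and each has norm at least $K-\eta_L$. Thus, if $\mu_N-\mu=\sum_jb_j\delta_{jLv}$, the triangle inequality gives
\begin{equation}\label{e:separated}
  Z_N\ge(K-\eta_L)\|b\|_{\ell^p}-\eta_L\|b\|_{\ell^1}
  \ge K\|b\|_{\ell^p}-2\eta_L\|b\|_{\ell^1}\,.
\end{equation}

For the first part, let $\mu$ be uniform on the $2N$ points $Lv,\dots,2NLv$. If $n_j$ samples fall at $jLv$, then $b_j=(2n_j-1)/(2N)$, and so $|b_j|\ge1/(2N)$. Hence $\|b\|_{\ell^p}\ge(2N)^{-1/q}$, while $\|b\|_{\ell^1}\le2$. By~\eqref{e:separated}, $Z_N\ge(2N)^{-1/q}K-4\eta_L$. Since $2^{-1/q}>1/2$, it suffices to take $L$ large.

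For the second part, fix $L$ with $2^{1/p}K-4\eta_L\ge K$, and let $\mu$ be uniform on $\{Lv,2Lv\}$. Then $b_1=-b_2=n_1/N-1/2$, and~\eqref{e:separated} gives $Z_N\ge K|b_1|$. By the central limit theorem, $2\sqrt N\,b_1$ converges in law to $g_1$. Therefore
\[
  \liminf_{N\to\infty}\sqrt N\,\big(\E Z_N^p\big)^{1/p}\ge\frac K2\big(\E|g_1|^p\big)^{1/p}\ge c\sqrt p\,K\,,
\]
where the last step uses $\E|g_1|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$ and Stirling's formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fixed}]
Since $p<2$, Lemma~\ref{l:minkowski} with $a=1$ and with $a=2$ gives
\[
  \big\|\E|S_N|\big\|_*\le\E Z_N\le\big(\E Z_N^p\big)^{1/p}\le\big(\E Z_N^2\big)^{1/2}
  \le\big\|(\E S_N^2)^{1/2}\big\|_*=\frac{\|\sigma\|_*}{\sqrt N}\,.
\]
At each $(x,t)$, the variables $\sqrt NS_N$ have second moment $\sigma^2$ and converge in law to $\sigma g_1$. Hence $\sqrt N\,\E|S_N|\to\sqrt{2/\pi}\,\sigma$ pointwise, and Fatou's lemma gives the lower bound.

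For the last claim take $\mu=\sum_{j\ge1}a_j\delta_{2jv}$, with $a_j$ proportional to the summable sequence $j^{-2/p}$. For every $j$ we have $(\E f_1^2)^{1/2}\ge\sqrt{a_j}\,\varphi(x-2jv,t)$. Integrating over the disjoint balls $\{|x-2jv|<1\}$ shows that
\[
  \big\|(\E f_1^2)^{1/2}\big\|_*^p\ge\|\varphi\one_{\{|x|<1\}}\|_*^p\sum_ja_j^{p/2}=\infty\,.
\]
On the other hand, $(\E f_1^2)^{1/2}\le\sigma+\E f_1$, and $\|\E f_1\|_*\le K$ by Lemma~\ref{l:minkowski}. Thus $\|\sigma\|_*=\infty$.
\end{proof}

\begin{remark}\label{r:gap}
The step that fails in~\cite{IV} is Lemma~3.2 there. It asserts that, for $t\in(0,1)$, the subgaussian norm of $\varPhi_t(x-X_1)$ is at most
\[
  \frac C{(4\pi t)^{d/2}}\exp\Big(\frac{-1}{4t\,M(x)^{2/d}}\Big)\,,
  \qquad\text{where}\quad M(x)=\sup_{\rho>0}\frac{\mu(B(x,\rho))}{\rho^d}\,.
\]
For $\mu=\frac12(\delta_v+\delta_{2v})$ we have $M(0)=1/2$, so the asserted bound at $x=0$ is $C(4\pi t)^{-d/2}\exp(-2^{2/d}/(4t))$. However, $\varPhi_t(-X_1)$ equals $(4\pi t)^{-d/2}\exp(-1/(4t))$ with probability $1/2$, so its subgaussian norm is at least a constant multiple of this value. The two estimates are incompatible as $t\to0$.
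\end{remark}

\appendix

\section{The $W^{-\alpha,p}$ norm of Gaussians.}\label{s:gaussians}

We check that $K<\infty$ if $\e>0$ or $\alpha>d/q$. For $\tau/2\le t\le\tau$ we have $\varPhi_{t+\e}\le2^{d/2}\varPhi_{\tau+\e}$. Moreover,
\[
  \|\varPhi_{\tau+\e}\|_{L^p}\le\|\varPhi_{\tau+\e}\|_{L^1}^{1/p}\,\|\varPhi_{\tau+\e}\|_{L^\infty}^{1/q}\le(\tau+\e)^{-d/(2q)}\,.
\]
Split $(0,1)$ into the intervals $[2^{-k-1},2^{-k})$, each of which has measure $\ln2<1$ with respect to $dt/t$. The triangle inequality for $\|\cdot\|_*$ then gives
\[
  K\le2^{d/2}\sum_{k=0}^\infty2^{-k\alpha/2}\,(2^{-k}+\e)^{-d/(2q)}\,,
\]
and the series converges in both cases.

\begin{thebibliography}{99}

\bibitem{AKM}
S.~Armstrong, T.~Kuusi and J.-C.~Mourrat,
\emph{Quantitative Stochastic Homogenization and Large-Scale Regularity},
Springer, 2019.

\bibitem{DM}
J.~Dedecker and F.~Merlev\`ede,
\emph{Moment bounds for dependent sequences in smooth Banach spaces},
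Stochastic Process. Appl. \textbf{125} (2015). arXiv:1404.0563.

\bibitem{Divol}
V.~Divol,
\emph{A short proof on the rate of convergence of the empirical measure for the Wasserstein distance},
arXiv:2101.08126, 2021.

\bibitem{FG}
N.~Fournier and A.~Guillin,
\emph{On the rate of convergence in Wasserstein distance of the empirical measure},
Probab. Theory Related Fields \textbf{162} (2015), 707--738.

\bibitem{GL}
A.~Goldenshluger and O.~Lepski,
\emph{Uniform bounds for norms of sums of independent random functions},
Ann. Probab. \textbf{39} (2011), 2318--2384.

\bibitem{HJP}
J.~Hoffmann-J{\o}rgensen and G.~Pisier,
\emph{The law of large numbers and the central limit theorem in Banach spaces},
Ann. Probab. \textbf{4} (1976), 587--599.

\bibitem{IV}
G.~Iyer and R.~Venkatraman,
\emph{Convergence of empirical measures for i.i.d.\ samples in $W^{-\alpha,p}$},
arXiv:2512.17794, December 2025.

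\bibitem{LedTal}
M.~Ledoux and M.~Talagrand,
\emph{Probability in Banach Spaces},
Springer, 1991.

\bibitem{LinTza}
J.~Lindenstrauss and L.~Tzafriri,
\emph{Classical Banach Spaces II: Function Spaces},
Springer, 1979.

\bibitem{Nickl}
R.~Nickl,
\emph{Empirical and Gaussian processes on Besov classes},
arXiv:math/0612706, 2006.

\bibitem{Pinelis}
I.~Pinelis,
\emph{Optimum bounds for the distributions of martingales in Banach spaces},
Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem{Vershynin}
R.~Vershynin,
\emph{High-Dimensional Probability},
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
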